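# The Most-Informative Qubit: A Differential Equation Proof for Ball-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform string of bits is encoded into one qubit and is also sent through a binary symmetric channel with crossover probability $p$. We prove that the Holevo information between the qubit and the channel output is at most $1-H_2(p)$ bits, for every encoding and every $p$. More generally, the bound holds for functions with values in a Euclidean unit ball of any dimension. The recently proved Courtade–Kumar inequality is the case of dimension one. For balanced encodings we obtain the sharp bound at each value of the initial information. We also prove its Hellinger analogue for balanced encodings whose initial Hellinger functional is at least $1/3$.

## I. Introduction

Let $X$ be uniform on $\mathbb H^n=\{-1,1\}^n$, and obtain $Y$ by flipping each bit independently with probability $p=(1-\rho)/2$. Courtade and Kumar [1] conjectured that every bit $F$ computed from $X$ satisfies, in bits,
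$$I(F;Y)\le 1-H_2(p).\tag{1}$$
Samorodnitsky [2] settled the case of high noise, and Yu [3] gave an explicit range of $\rho$ for balanced functions.

Chen, Gohari and Nair [4] proposed differentiating along the noise semigroup. Their main theorem bounds the derivative of $H(F|Y)$ from below by any solution of a finite-dimensional functional inequality. For a balanced randomized bit $F$, their conjectured solution yields
$$I(F;Y)\le 1-H_2\big(p*H_2^{-1}(1-I(F;X))\big),\tag{2}$$
where $*$ is binary convolution.

In 2026, (1) was proved by Chen et al. [5], Ky and Tran [6], Mahdavifar and Beirami [7], Kramer and Saglam [8], and OpenAI [9], [10]. The manuscript [9] proves (2) for randomized bits of any mean, and observes that this also follows from [5]. The manuscript [10] proves the Hellinger conjecture of [11] for Boolean functions. Ky [12] gave a spectral proof of its antipodal case.

In all these results $F$ is classical. Here we allow it to be a qubit. Put
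$$\Phi(s)=\sum_{j\ge1}\frac{s^j}{2j(2j-1)},\qquad g(s)=2\Phi'(s)=\sum_{j\ge0}\frac{s^j}{2j+1}=\frac{\operatorname{artanh}\sqrt s}{\sqrt s},$$
so that $\Phi(\rho^2)=(1-H_2(p))\ln2$. Let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$. For $f:\mathbb H^n\to\mathbb B^d$ define
$$T_\rho f(y)=\mathbb E[f(X)\mid Y=y],\qquad I(f)=\mathbb E\,\Phi(|f|^2)-\Phi(|\mathbb Ef|^2).$$
A qubit with Bloch vector $u\in\mathbb B^3$ has entropy $\ln 2-\Phi(|u|^2)$ nats. If $F$ is prepared with Bloch vector $f(X)$, its Holevo informations with $X$ and $Y$ are therefore $I(f)$ and $I(T_\rho f)$. The case $d=1$ describes a randomized bit.

**Theorem 1.** *For all $n,d\ge1$, all $f:\mathbb H^n\to\mathbb B^d$ and all $\rho\in[-1,1]$,*
$$I(T_\rho f)\le\Phi(\rho^2).$$
*In particular, (1) holds for every encoding of $X$ into a qubit.*

Equality holds for $f(x)=\sum_i x_ia_i$ whenever the vectors $a_i$ are orthogonal and $\sum_i|a_i|^2=1$. For qubits, the dictators thus belong to a continuum of optimizers, which includes the $2\to1$ and $3\to1$ quantum random access codes [13].

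We derive Theorem 1 from two differential inequalities. Theorem 2 extends (2) to balanced ball-valued functions. Theorem 3 concerns $r(f)=\mathbb E\sqrt{1-|f|^2}$. For balanced $f$ with $r(f)\ge1/3$, it gives the sharp bound $r(T_\rho f)^2\ge1-\rho^2+\rho^2r(f)^2$. To our knowledge, the last term is new even for $d=1$.

We keep the semigroup approach of [4], but replace its induction on $n$ by a conformal change of coordinates in the ball and a weighted Poincaré inequality. Entropy flow was combined with Fourier estimates earlier in [6], [7]. None of the results of [5]–[10] is used in our proofs. The numerical steps are evaluations of elementary functions at stated points.

Section II develops the method for entropy, and Section III treats the Hellinger functional. Section IV contains the remaining proofs, including that of Theorem 1.

**Notation:** From now on information is measured in nats. We write $m=\mathbb Ef$ and $M=|m|^2$, and call $f$ balanced if $m=0$. The point $x^i$ is $x$ with its $i$th bit flipped, $D_if(x)=(f(x)-f(x^i))/2$, and $N=\sum_iD_i$. The degree-$j$ Fourier part of $f$ is $f_j$, so $Nf_j=jf_j$ and $T_\rho f=\sum_j\rho^jf_j$. Finally, $\operatorname{Var}G=\mathbb E|G-\mathbb EG|^2$.

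## II. The general framework

For a smooth function $k$ on $[0,1)$ and a function $f$ with values in the open ball, set
$$\mathcal P_k(f)=\sum_i\mathbb E\big\langle D_if,\;D_i\big(k(|f|^2)f\big)\big\rangle .$$
Since $T_{e^{-t}}=e^{-tN}$ and the $D_i$ are orthogonal projections, a function $K$ with $2K'=k$ satisfies
$$\frac{d}{dt}\,\mathbb E K(|T_{e^{-t}}f|^2)=-\mathcal P_k(T_{e^{-t}}f).\tag{3}$$
For $s=|u|^2$ and $s'=|u'|^2$, expansion gives
$$\langle u-u',k(s)u-k(s')u'\rangle=\frac{k(s)+k(s')}2|u-u'|^2+\frac{(k(s)-k(s'))(s-s')}2.\tag{4}$$

We bound $\mathcal P_k$ with the following weighted Poincaré inequality.

**Lemma 1.** *Let $G$ map $\mathbb H^n$ to a Euclidean space. Let $w:\mathbb H^n\to(0,\infty)$, $w_0>0$ and $\omega=w_0/w$. Then*
$$\sum_i\mathbb E\Big[\sqrt{w(X)w(X^i)}\,|D_iG|^2\Big]\ge w_0\operatorname{Var}G\tag{5}$$
*under any one of the following conditions:*

- (a) *$\omega<2$ and $\mathbb E[\omega/(2-\omega)]\le1$;*
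- (b) *$\mathbb E\omega^6\le1$ and $\omega\le9/5$;*
- (c) *$\mathbb E\omega^6\le1$ and $\pi^2\max|G|^2\le25\operatorname{Var}G$.*

*Proof.* We may assume $\operatorname{Var}G=1$. Put
$$W_j=\mathbb E|G_j|^2,\qquad V_i=D_i\sum_{j\ge1}\frac{G_j}j,\qquad v=\Big(\sum_i|V_i|^2\Big)^{1/2},\qquad \ell=\mathbb Ev.$$
Then $\mathbb Ev^2=\sum_{j\ge1}W_j/j\le(1+W_1)/2$. Since $\mathbb E[X_iV_i]=\mathbb E[X_iG]$, Jensen's inequality gives $W_1\le\ell^2$. Hence
$$\ell^2+2\operatorname{Var}v\le1.\tag{6}$$
We have $\sum_i\mathbb E\langle D_iG,V_i\rangle=1$ and $|V_i(x)|=|V_i(x^i)|$. By Cauchy–Schwarz and AM–GM, the left side of (5) is therefore at least $1/\mathbb E[v^2/w]$. It remains to prove $\mathbb E[v^2\omega]\le1$.

(a) Maximizing a quadratic in $v$ gives
$$v^2(\omega-1)-(v-\ell)^2\le\ell^2\,\frac{\omega-1}{2-\omega}=\frac{\ell^2}2\Big(\frac{\omega}{2-\omega}-1\Big).$$
Take expectations and use (6).

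(b) This condition implies (a), because for $0\le\omega\le9/5$,
$$\frac{\omega^6-1}6-\frac{\omega-1}{2-\omega}=\frac{(\omega-1)^2(4+3\omega+2\omega^2+\omega^3-\omega^5)}{6(2-\omega)}\ge0 .$$

(c) We first recall the bound $v\le\frac\pi2\max|G|$, which underlies the $L^1$ Poincaré inequalities of [14], [15]. Given $Y=y$, the variables $\delta_i=(X_i-\rho y_i)/\sqrt{1-\rho^2}$ are orthonormal. Checking on characters shows that
$$D_iT_\rho G(y)=\frac{\rho y_i}{\sqrt{1-\rho^2}}\,\mathbb E[\delta_iG(X)\mid Y=y].$$
Since $V_i=\int_0^1D_iT_\rho G\,d\rho/\rho$, Bessel's inequality gives $v\le\frac\pi2\max|G|\le\frac52$.

Let $q=12/5$ and write $v^q=\ell^q+q\ell^{q-1}(v-\ell)+C(v-\ell)^2$. The integral form of Taylor's remainder shows that $C$ increases in both $\ell$ and $v$. At $(\ell,v)=(1,5/2)$ it is less than $1.97$. Thus $\mathbb Ev^q\le\ell^2+2\operatorname{Var}v\le1$. Hölder's inequality now gives $\mathbb E[v^2\omega]\le(\mathbb Ev^q)^{5/6}(\mathbb E\omega^6)^{1/6}\le1$. ∎

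The Hessian of $u\mapsto\Phi(|u|^2)$ has tangential eigenvalue $g(s)$ and radial eigenvalue $1/(1-s)$. The next definition chooses coordinates $\varphi(|u|^2)u$ in which this metric is $w$ times the Euclidean one.

**Definition 1.** For $0\le s<1$, let
$$\nu(s)=\frac1{\sqrt{(1-s)g(s)}},\quad \alpha(s)=\frac{\nu(s)-1}{2s},\quad \varphi(s)=\exp\int_0^s\alpha,\quad w(s)=\frac{g(s)}{\varphi(s)^2},$$
with $\alpha(0)=1/6$ by continuity. Write $\varphi(1)=\lim_{s\uparrow1}\varphi(s)$.

**Lemma 2.** *The following hold for $s,s',s_0\in[0,1)$.*

- (a) *$\varphi(s)\ge e^{s/6}$ and $\varphi(1)/\varphi(s)\le(1+\sqrt{1-s})^{2/3}$.*
- (b) *If $|u|^2=s$ and $|u'|^2=s'$, then*
$$\langle u-u',g(s)u-g(s')u'\rangle\ge\sqrt{w(s)w(s')}\,|\varphi(s)u-\varphi(s')u'|^2.$$
- (c) *The function $w$ increases from $w(0)=1$, and $w^{-6}$ is a concave function of $\Phi$.*
- (d) *We have*
$$s\varphi(s)^2-s_0\varphi(s_0)^2-\frac{2\nu(s_0)}{w(s_0)}\big(\Phi(s)-\Phi(s_0)\big)\ge\frac94s_0\big(\varphi(s)-\varphi(s_0)\big)^2 .$$

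The proof is in Section IV-A. Define $S(f)=\Phi^{-1}(\mathbb E\,\Phi(|f|^2))$.

**Theorem 2.** *If $f$ takes values in the open ball and $M\le1/4$, then*
$$\mathcal P_g(f)\ge g(S(f))\Big(S(f)-\frac95M\Big).\tag{7}$$
*Consequently, every $f:\mathbb H^n\to\mathbb B^d$ with $M\le1/4$ satisfies*
$$S(T_\rho f)\le\rho^2S(f)+\tfrac95(1-\rho^2)M.\tag{8}$$
*In particular, for balanced $f$,*
$$I(T_\rho f)\le\Phi\big(\rho^2\,\Phi^{-1}(I(f))\big),$$
*with equality for $f=\sum_ix_ia_i$ when the $a_i$ are orthogonal.*

*Proof.* Let $s_0=S(f)$, $\mu=\varphi(s_0)$, $G=\varphi(|f|^2)f$ and $\Delta=s_0\,\mathbb E(\varphi(|f|^2)-\mu)^2$. Lemma 2(d) gives $\mathbb E|G|^2\ge\mu^2s_0+\frac94\Delta$.

Convexity of $\Phi$ gives $\mathbb E|f|^2\le s_0$. By Cauchy–Schwarz,
$$|\mathbb EG|^2\le\big(\mu|m|+\sqrt\Delta\big)^2\le\tfrac95\mu^2M+\tfrac94\Delta .$$
Therefore
$$\operatorname{Var}G\ge\mu^2\big(s_0-\tfrac95M\big).\tag{9}$$

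We apply Lemma 1 with the weight $w(|f|^2)$ and $w_0=w(s_0)$. Lemma 2(c) and Jensen's inequality give $\mathbb E\omega^6\le1$. If $w_0\le9/5$, condition (b) holds because $w\ge1$.

If $w_0>9/5$, then $s_0>0.96$, since $w(0.96)\le g(0.96)e^{-0.32}<1.71$. In that case (9) and Lemma 2(a) give
$$\frac{\pi^2\max|G|^2}{\operatorname{Var}G}\le\frac{\pi^2(1.2)^{4/3}}{0.96-0.45}<25,$$
so condition (c) holds.

In both cases Lemma 2(b) yields $\mathcal P_g(f)\ge w_0\operatorname{Var}G$. Together with (9), this is (7).

By (3) and (7), the function $s(t)=S(T_{e^{-t}}f)$ satisfies $s'\le-2(s-\frac95M)$. Integration gives (8). Functions that touch the boundary are handled by scaling and continuity, and negative $\rho$ by $T_{-\rho}f(y)=T_\rho f(-y)$. In the stated equality cases, $|f|$ is constant and $T_\rho f=\rho f$. ∎

## III. The Hellinger functional

Write $c=\sqrt{1-|f|^2}$ and $r=r(f)=\mathbb Ec$. Let $\mathcal D=\mathcal P_k$ with $k(s)=(1-s)^{-1/2}$. By (3), $\mathcal D$ is the derivative of $r$ along the semigroup.

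**Theorem 3.** *Let $f$ take values in the open ball. Suppose that $r\ge1/3$, or that $c\ge3/10$ everywhere. Then*
$$r\,\mathcal D(f)\ge(1-M-r^2)\Big(1-\frac M{1+7r^2}\Big).\tag{10}$$
*Consequently, every balanced $f:\mathbb H^n\to\mathbb B^d$ with $r(f)\ge1/3$ satisfies*
$$r(T_\rho f)^2\ge1-\rho^2+\rho^2r(f)^2,$$
*with equality for the linear functions of Theorem 2.*

*Proof.* Let $P=(f,c)$, which is a unit vector, and put
$$\beta=\max(1,3r),\qquad \psi=\frac1{c+\beta},\qquad G=\big(\psi f,\sqrt{\beta^2-1}\,\psi\big).$$
Primes will denote values at a second point. From $\psi c=1-\beta\psi$ we get
$$|G-G'|^2=|\psi P-\psi'P'|^2-(\psi-\psi')^2=\psi\psi'|P-P'|^2.\tag{11}$$
As observed for $d=1$ in [4], the right side of (4) equals $\frac12(1/c+1/c')|P-P'|^2$. This is at least $|P-P'|^2/\sqrt{cc'}$. Thus $\mathcal D(f)$ dominates the left side of (5) with weight $(c+\beta)^2/c$.

We check condition (a) of Lemma 1 with $w_0=(r+\beta)^2/r$. If $r\ge1/3$, then $\omega\le4/3$ and
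$$\frac\omega{2-\omega}=\frac{8rc}{(c-r)^2+8r^2}\le\frac cr ,$$
which suffices. Otherwise $\beta=1$, and both $c$ and $r$ are at least $0.3$. With $\gamma=(1-r)^2/(2r)<0.82$, we have $\omega<2$ and
$$\frac\omega{2-\omega}=\frac{(2+\gamma)c}{c^2-\gamma c+1}.$$
The second derivative in $c$ has the sign of $c^3-3c+\gamma$, which is negative on $[0.3,1]$. Jensen's inequality again gives condition (a). Hence $r\mathcal D(f)\ge(r+\beta)^2\operatorname{Var}G$.

To bound the variance, let $\widetilde{\mathbb E}$ be expectation with density $\psi/\mathbb E\psi$. Put
$$Z=1-|\mathbb EP|^2=1-M-r^2,\qquad \widetilde Z=1-|\widetilde{\mathbb E}P|^2,\qquad \chi=(r+\beta)\mathbb E\psi\ge1.$$
Averaging (11) over independent points gives $\operatorname{Var}G=(\mathbb E\psi)^2\widetilde Z$. So $r\mathcal D(f)\ge U$, where $U=\chi^2\widetilde Z$.

Under $\widetilde{\mathbb E}$, the variable $(c+\beta)\mathbb E\psi$ has mean $1$ and variance $\chi-1$. Its covariance with $P$ is $e=\mathbb EP-\widetilde{\mathbb E}P$. Therefore $|e|^2\le(\chi-1)\widetilde Z$. The last coordinate of $e$ is $(r+\beta)(1-1/\chi)$.

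Insert these two facts into $\widetilde Z=Z+2\langle\mathbb EP,e\rangle-|e|^2$, and use $r+\beta\ge4r$. The result is
$$U\ge Z+(Z+8r^2)(\chi-1)-2\sqrt{MU(\chi-1)}\ge Z-\frac{MU}{Z+8r^2}.$$
Since $Z+8r^2+M=1+7r^2$, this proves (10).

Along the semigroup $r$ increases, so the condition $r\ge1/3$ persists. For $M=0$, (10) reads $\frac d{dt}(1-r^2)\le-2(1-r^2)$. We integrate as in Theorem 2. ∎

## IV. Proofs

### A. Proof of Lemma 2

We use Lemma 3 and the identities (19) of the Appendix. As there, $\partial=2s\,\frac d{ds}$ and $\varepsilon=1-1/\nu$.

*Part (a).* The function $\alpha$ increases from $1/6$, which gives the first bound. With $c=\sqrt{1-s}$, Lemma 3(iv) gives $\alpha\le1/(3c(1+c))$. Hence $\int_s^1\alpha\le\frac23\ln(1+c)$.

*Part (b).* The case $s=s'$ is an equality, so let $s>s'$. Put
$$a=\int_{s'}^s\alpha(\tau)\,d\tau,\qquad b=\int_{s'}^s\tau\alpha(\tau)^2d\tau .$$
Then $\varphi(s)/\varphi(s')=e^a$. By (19), $g(s)/g(s')=e^{2(a+b)}$.

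Divide the claimed inequality by $\sqrt{g(s)g(s')}$. By (4), its left side is at least
$$|u-u'|^2+(s-s')\sinh(a+b).$$
Its right side equals
$$|u-u'|^2+(s-s')\sinh a+(s+s')(\cosh a-1).$$
Since $\alpha$ increases, the Chebyshev and Cauchy–Schwarz inequalities give $(s-s')b\ge\frac12(s+s')a^2$. The claim follows from $\sinh(a+b)-\sinh a\ge b\cosh a$ and $\frac12a^2\cosh a\ge\cosh a-1$.

*Part (c).* We have $\partial\ln w=(\nu-1)^2$ and $\partial\Phi=sg$. So $w$ increases, and it suffices to show that $(\nu-1)^2w^{-6}/(sg)$ increases. By (19),
$$\partial\ln\frac{(\nu-1)^2}{w^6sg}=\frac{2\,\partial\nu}{\nu-1}-6(\nu-1)^2-1-\nu^2=\frac{\nu^3}{\nu-1}\Big(2g-2+\frac{\varepsilon^2}\nu-6\varepsilon^3\Big).$$
This is nonnegative by Lemma 3(ii).

*Part (d).* A subscript $0$ denotes evaluation at $s_0$. Put $\Omega=g/\nu$, $y=\varphi_0/\varphi$ and $\theta=\Omega/\Omega_0$. Both sides of (d) vanish at $s=s_0$. Their derivatives in $s$ are
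$$\nu\varphi^2(1-y^2\theta)\qquad\text{and}\qquad\tfrac94s_0\,\nu\varphi^2(1-y)\,\varepsilon/s .$$
Lemma 3(i) gives $\varepsilon/s\le1/(1+\nu^{-1})$. It is therefore enough to show, for $s\ne s_0$, that
$$Q:=\frac{1-y^2\theta}{1-y}=1+y+y^2\,\frac{1-\theta}{1-y}\ \ge\ \frac{9s_0}{4(1+\nu^{-1})}.\tag{12}$$
By Lemma 3(iii), $-d\Omega/d\ln\varphi\ge\Omega(\nu-1)=g\varepsilon$, and $g\varepsilon$ is increasing.

If $s<s_0$, then $y>1$ and
$$\theta-1\ge\frac{g\varepsilon\ln y}{\Omega}\ge(\nu-1)\frac{y-1}y.$$
Thus $Q\ge1+\nu\ge4/(1+\nu^{-1})$, which gives (12).

If $s>s_0$, then $y<1$ and
$$1-\theta\ge\frac{g_0\varepsilon_0\ln(1/y)}{\Omega_0}\ge(\nu_0-1)(1-y).$$
Part (a) gives $y\ge2^{-2/3}>5/8$, and Lemma 3(i) gives $s_0\le1-\nu_0^{-3}$. By AM–GM,
$$Q-\frac94s_0\ge\frac{25}{64}\nu_0+\frac9{4\nu_0^3}-\frac{65}{64}\ge4\Big(\frac94\Big(\frac{25}{192}\Big)^3\Big)^{1/4}-\frac{65}{64}>0 .$$
This proves (12). ∎

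### B. Proof of Theorem 1

We may assume $0<\rho\le1$. Write $\lambda=\rho^2$.

#### Step 1: Linear contraction and reductions

Let $D(u\|u')$ be the Bregman divergence of $u\mapsto\Phi(|u|^2)$. Choose anticommuting traceless Hermitian involutions $\gamma_1,\dots,\gamma_d$; for $d=3$, take the Pauli matrices. The state proportional to $1+\sum_ju_j\gamma_j$ has entropy equal to a constant minus $\Phi(|u|^2)$. So $D$ is a quantum relative entropy and is jointly convex [16].

It follows that $I(f)=\mathbb ED(f\|\mathbb Ef)$ is convex in $f$. By passing to extreme points, it suffices to prove Theorem 1 when $|f|\equiv1$.

We also need the standard contraction
$$I(T_\rho f)\le\rho^2I(f)\qquad\text{for all }f:\mathbb H^n\to\mathbb B^d,\tag{13}$$
whose proof we recall. The chain rule and joint convexity give $I(f)\le\sum_i\mathbb ED(f\|\mathbb E_if)$, where $\mathbb E_i$ averages over bit $i$.

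On an edge with interior values $u\pm a$, let $h(\tau)=\frac{d^2}{d\tau^2}\Phi(|u+\tau a|^2)$. Joint convexity of $D$ makes $h$ convex, so $h(\tau)+h(-\tau)$ increases on $[0,1]$. Hence
$$\frac12\sum_\pm D(u\pm a\|u)=\frac12\int_{-1}^1(1-|\tau|)h(\tau)\,d\tau\le\frac14\int_{-1}^1h(\tau)\,d\tau .$$
The last expression is half of this edge's term in $\mathcal P_g$. Thus $\mathcal P_g\ge2I$, and (3) gives (13).

From now on $|f|\equiv1$. By (13), the theorem holds whenever $\ln2-\Phi(M)\le\Phi(\lambda)/\lambda$. The right side increases from $1/2$, and
$$\ln2-\Phi(0.37)<\tfrac12,\qquad \ln2-\Phi(0.27)<0.552<2\Phi(\tfrac12),$$
$$\ln2-\Phi(\tfrac14)<0.563<\Phi(0.62)/0.62.$$
Two regions remain:

- **Region A:** $\lambda\ge0.62$ and $M\le1/4$.
- **Region B:** either $\lambda\le1/2$ and $M\le0.37$, or $\lambda\le0.62$ and $M\le0.27$.

#### Step 2: Region A

By (8) and inequality (20) of the Appendix,
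$$\mathbb E\,\Phi(|T_\rho f|^2)\le\Phi\big(\lambda+\tfrac95(1-\lambda)M\big)\le\Phi(\lambda)+(1-\lambda)^{2/3}\,\Phi(\tfrac95M).$$
Since $\Phi$ has positive coefficients, $\ln\Phi(e^\tau)$ is convex in $\tau$. Hence
$$\Phi(\tfrac95M)\le\frac{\Phi(0.45)}{\Phi(0.25)}\,\Phi(M)\le1.89\,\Phi(M).$$
As $0.38^{2/3}<0.525$ and $0.525\cdot1.89<1$, the theorem holds in Region A.

#### Step 3: High noise and small mean

Here we treat $\rho\le1/7$ and $|m|\le2/7$. Put
$$b=(1-\rho)m,\qquad z=b+\rho f,\qquad R=z-T_\rho f=\sum_{j\ge2}(\rho-\rho^j)f_j .$$
Then $|z|\le\zeta$, where $\zeta=\rho+|b|\le19/49$. The Hessian of $\Phi(|u|^2)$ is at most $1/(1-|u|^2)$, so Taylor's formula gives
$$\Phi(|T_\rho f|^2)\le\Phi(|z|^2)-\langle g(|z|^2)z,R\rangle+K(\zeta)|R|^2,$$
where
$$K(\zeta)=\int_0^1\frac{(1-\tau)\,d\tau}{1-(\zeta+\tau(1-\zeta))^2}=\frac{\ln(2/(1+\zeta))}{(1-\zeta)^2}.$$

Let $s_1=\rho^2+|b|^2$, so that $|z|^2=s_1+2\rho\langle b,f\rangle$. On $[0,(19/49)^2]$ we have $g'\le0.41$ and $g''\le0.6$. Therefore
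$$g(|z|^2)z=g(s_1)z+2\rho g'(s_1)\langle b,f\rangle b+E,$$
where
$$|E|\le2\rho^2|b|\,(0.41+0.6|b|^2)\le0.92\rho^2|b| .$$
By Parseval, $\mathbb E\langle z,R\rangle\ge\mathbb E|R|^2$ and $\mathbb E[\langle b,f\rangle\langle b,R\rangle]\ge0$.

Since $s_1\ge\zeta^2/2$, we also have $g(s_1)-K(\zeta)\ge1+\zeta^2/6-K(\zeta)$. This lower bound is concave in $\zeta$, because the integral formula gives $K''\ge1/2$. It exceeds $0.049$ at $\zeta=0$ and at $\zeta=19/49$. Consequently
$$\begin{aligned}\mathbb E\,\Phi(|T_\rho f|^2)-\mathbb E\,\Phi(|z|^2)&\le\mathbb E\big[0.92\rho^2|b||R|-0.049|R|^2\big]\\&\le4.4\,\rho^4(1-\rho)^2M.\end{aligned}\tag{14}$$

Next, $\Phi(|z|^2)$ is a convex function of $\langle m,f\rangle\in[-|m|,|m|]$, and $\langle m,f\rangle$ has mean $M$. Hence $\mathbb E\,\Phi(|z|^2)-\Phi(M)\le\kappa(\rho)$, where
$$\kappa(\rho)=\sum_\pm\frac{1\pm|m|}2\,\Phi\big(((1-\rho)|m|\pm\rho)^2\big)-\Phi(M).$$
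We have $\kappa(0)=\kappa'(0)=0$ and
$$\frac{d^2}{d\rho^2}\big(\Phi(\rho^2)-\kappa(\rho)\big)=\frac{4M\rho}{(1-\rho^2)\big((1+\rho)^2-M(1-\rho)^2\big)}\ge\frac{4M\rho}{(1+\rho)^2}.$$
Thus $\Phi(\rho^2)-\kappa(\rho)\ge\frac23M\rho^3/(1+\rho)^2$. Since $4.4/7<2/3$, this absorbs the error in (14). The theorem therefore holds when $\lambda\le1/49$ and $M\le4/49$.

#### Step 4: The Hellinger flow in Region B

We apply Theorem 3 to $\sqrt{0.91}\,T_\rho f$, for which $c\ge0.3$ everywhere. Let $C(s)=\sqrt{1-0.91s}$ and $B=8/0.91$. Define $s=s(\lambda)$ and $\xi=\xi(\lambda)\in[0,1]$ by
$$C(s)=\mathbb E\,C(|T_\rho f|^2),\qquad s=M+(1-M)\xi .$$
Then $\xi(1)=1$, and (10) becomes
$$\lambda\,\xi'(\lambda)\ge\xi\Big(1-\frac M{B-7s}\Big).\tag{15}$$

We draw two conclusions. First, $1/(B-7)<0.56$, so $\xi\le\lambda^{1-0.56M}$. The resulting upper bound on $s$ increases in $\lambda$ and $M$. It is below $0.734$ at $(1/2,0.37)$ and below $0.757$ at $(0.62,0.27)$. Thus $s\le0.76$ throughout Region B.

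Second, $B-M-7s\ge(B-8M)(1-\frac45\xi)$. Set $\delta=M/(B-8M)$. When $\xi>0$, separating variables in (15) gives
$$\ln\frac\xi\lambda\le\delta\int_\xi^1\frac{d\tau}{\tau(1-\frac45\tau)}=\delta\ln\Big(\frac5\xi-4\Big).\tag{16}$$

We now pass to entropy by a convexity comparison, in the spirit of [11]. As a function of $-C$, the function $\Phi$ has slope $gC/0.91$. The derivative of $gC$ has the sign of
$$2(1-0.91s)g'-0.91g=\sum_{j\ge0}\Big(\frac{2j+2}{2j+3}-0.91\Big)s^j .$$
The coefficients change sign once, from negative to positive. So the graph is first concave and then convex.

The tangent at $s=0.76$ passes above the right endpoint of the graph, because
$$\frac{g(0.76)\,C(0.76)\,(C(0.76)-0.3)}{0.91}>0.239>\Phi(1)-\Phi(0.76).$$
Hence $s=0.76$ lies in the concave part, and the tangent at every $s\le0.76$ lies above the whole graph. Taking expectations gives $\mathbb E\,\Phi(|T_\rho f|^2)\le\Phi(s)$. By (20),
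$$I(T_\rho f)\le(1-M)^{2/3}\,\Phi(\xi)\le e^{-\delta\Lambda}\,\Phi(\xi),\qquad\Lambda:=5.86-3M.\tag{17}$$
The last inequality uses $\frac23(B-8M)(1+\frac M2+\frac{M^2}3)\ge\Lambda$ for $M\le0.37$.

#### Step 5: Completing Region B

Let $J(\tau)=(1-\tau)^{-1/3}\ln(5/\tau-4)$. This function decreases on $(0,1)$. Indeed, $\ln a\le(a-1)/\sqrt a$ for $a\ge1$ gives
$$\tau(5-4\tau)\ln(5/\tau-4)\le5(1-\tau)\sqrt{\tau(5-4\tau)}<15(1-\tau),$$
which is the condition $J'<0$.

We claim that the theorem holds in Region B whenever
$$J(\lambda)\le\Lambda.\tag{18}$$
If $\xi\le\lambda$, this is immediate from (17). If $\xi>\lambda$, use $d\ln\Phi/d\ln s\le g(s)\le(1-s)^{-1/3}$ and (16) to get
$$\ln\frac{\Phi(\xi)}{\Phi(\lambda)}\le\delta J(\xi)\le\delta J(\lambda)\le\delta\Lambda.$$
Then (17) proves the claim.

Suppose $M\le4/49$. Then $J(1/49)<5.53<\Lambda$. So (18) covers $\lambda\ge1/49$, and Step 3 covers smaller $\lambda$.

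Suppose $4/49\le M\le0.37$, and let $\lambda_1=0.7M>1/20$. Since $J(1/20)<4.65<\Lambda$, (18) covers $\lambda\ge\lambda_1$. For smaller $\lambda$ we need a stronger bound at $\lambda_1$.

Put $\xi_1=\max(\xi(\lambda_1),\lambda_1)$. By (16),
$$\ln(\xi_1/\lambda_1)\le\delta\ln(5/\lambda_1)\le\delta\ln87.5\le\delta\Lambda .$$
Hence $\xi_1\le0.7M(1-M)^{-2/3}$. For $M\le0.37$, the quantity $(1-M)^{2/3}$ is at least $0.7$ and at least $1-8M/B$. Thus $\xi_1\le M$ and $\xi_1\le0.7B\delta<6.16\,\delta$.

The series for $\Phi$ gives $2\Phi(\tau)/\tau\le1+\tau(1+\tau)/6$ for $\tau\le0.6$. Therefore (17) yields
$$\frac{2I(T_{\sqrt{\lambda_1}}f)}{\lambda_1}\le\exp\Big(\delta\Big[\ln\frac{50}{7M}+1.03(1+M)-5.86+3M\Big]\Big).$$
The bracket is convex in $M$. It is below $-0.02$ at $M=4/49$ and below $-0.3$ at $M=0.37$. So $I(T_{\sqrt{\lambda_1}}f)\le\lambda_1/2$.

For $\lambda\le\lambda_1$, (13) now gives $I(T_\rho f)\le\lambda/2\le\Phi(\lambda)$. This completes the proof of Theorem 1. ∎

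## V. Discussion and Conclusion

A qubit retains no more information about a noisy uniform string than a dictator does, although it has more ways of attaining that value. The balanced case, including the sharp form (2), needs only Lemmas 1 and 2. Theorem 3 and Section IV-B serve to remove the assumption on the mean.

Two questions are left open here. We prove the qubit version of (2) only for balanced encodings, whereas for bits it is known at every mean [9]. Also, the contraction in Theorem 3 requires $r(f)\ge1/3$, so it does not contain the Boolean Hellinger theorem [10]. Removing that restriction would give a common strengthening of the two results for balanced functions.

## References

[1] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Trans. Inf. Theory*, 2014.

[2] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, 2016.

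[3] L. Yu, "On the Φ-stability and related conjectures," *Probab. Theory Related Fields*, 2023.

[4] Z. Chen, A. Gohari, and C. Nair, "A differential equation approach to the most-informative Boolean function conjecture," arXiv, 2025.

[5] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," arXiv:2609.24931.

[6] V. K. Ky and T. Tran, "Dictators are most informative," arXiv:2609.24184.

[7] H. Mahdavifar and A. Beirami, "The most informative bit and beyond: A proof of the Courtade–Kumar conjecture and multibit extensions," arXiv:2609.26444.

[8] D. Kramer and M. Saglam, "On the most informative Boolean function under noise," arXiv:2611.05430.

[9] OpenAI, "Sharp binary-information contraction on the discrete cube," github.com/openai/math, 2026.

[10] OpenAI, "Hellinger contraction with arbitrary Boolean output bias," github.com/openai/math, 2026.

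[11] V. Anantharam, A. Bogdanov, A. Chakrabarti, T. S. Jayram, and C. Nair, "A conjecture regarding optimality of the dictator function under Hellinger distance," ITA Workshop, 2017.

[12] V. K. Ky, "The Hellinger conjecture for antipodal Boolean functions," arXiv:2610.10618.

[13] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, 2002.

[14] L. Ben Efraim and F. Lust-Piquard, "Poincaré type inequalities on the discrete cube and in the CAR algebra," *Probab. Theory Related Fields*, 2008.

[15] P. Ivanisvili, R. van Handel, and A. Volberg, "Rademacher type and Enflo type coincide," *Ann. of Math.*, 2020.

[16] G. Lindblad, "Expectations and entropy inequalities for finite quantum systems," *Comm. Math. Phys.*, 1974.

## Appendix: Some properties of $g$

Write $\partial=2s\,\frac d{ds}$ and $\varepsilon=1-1/\nu$. From $g+2sg'=1/(1-s)=g\nu^2$ we obtain
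$$\partial\ln g=\nu^2-1,\quad \partial\ln\varphi=\nu-1,\quad \partial\ln w=(\nu-1)^2,\quad \partial\ln\nu=g\nu^2-\frac{1+\nu^2}2.\tag{19}$$
The bounds on $g$ behind (i) and (iv) below are classical inequalities for the logarithmic mean.

**Lemma 3.**

- (i) *The function $(1-s)^{1/3}g(s)$ decreases. Hence $1\le g\le(1-s)^{-1/3}\le\nu$ and $1-\nu^{-2}\le s\le1-\nu^{-3}$. Moreover, for $a,b\in[0,1]$,*
$$\Phi(a+(1-a)b)-\Phi(a)\le(1-a)^{2/3}\,\Phi(b).\tag{20}$$
- (ii) *$g-1\ge-\ln(1-\varepsilon)\ge\max(\varepsilon+\varepsilon^2/2,\ 3\varepsilon^3)$.*
- (iii) *$\partial\ln(\nu/g)\ge(\nu-1)^2$, and both $\nu$ and $\alpha$ increase.*
- (iv) *$\nu\le(2+c)/(3c)$, where $c=\sqrt{1-s}$.*

*Proof.* (i) Monotonicity follows from
$$3(1-s)g'=\sum_{j\ge0}\frac{3s^j}{(2j+1)(2j+3)}\le g.$$
It gives $g(a+(1-a)\tau)\le(1-a)^{-1/3}g(\tau)$. Integrating over $\tau\in[0,b]$ proves (20).

(ii) We have $\partial(g-\ln\nu)=(1+\nu^2)/2-g\ge\nu-g\ge0$, which proves the first inequality. The bound $\varepsilon+\varepsilon^2/2$ comes from the logarithmic series.

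The function $-\ln(1-\varepsilon)-3\varepsilon^3$ vanishes at $0$ and tends to infinity at $1$. Its only local minimum in $(0,1)$ is at the larger root of $9\varepsilon^2(1-\varepsilon)=1$, which lies in $(0.84,0.845)$. Its value there exceeds $-\ln0.16-3(0.845)^3>0$.

(iii) By (19) and (ii),
$$\partial\ln(\nu/g)=\nu^2(g-1-\varepsilon+\varepsilon^2/2)\ge\nu^2\varepsilon^2=(\nu-1)^2.$$
In particular $\partial\nu\ge\nu(\nu^2-1)\ge2(\nu-1)$, so $\nu$ and $(\nu-1)/s$ increase.

(iv) Put $\sqrt s=\tanh a$. Comparing Taylor coefficients gives $a(2+\cosh a)\ge3\sinh a$. Thus $1/g\le(1+2c)/3\le(2+c)^2/9$. ∎
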